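\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Fairness and Stability up to One Seat:\\ A Composition Theorem for Gale-Shapley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm with fair inputs need not have a fair output. Karni, Rothblum and Yona [ITCS 2022] showed this for stable matching: Gale-Shapley can discriminate between two equally qualified doctors although every hospital ranks them fairly. They designed other algorithms for the case where all distances between doctors are 0 or 1. They left open what can be done for general similarity metrics, whether fairness is compatible with truthful reporting, and whether it is compatible with stability for the rankings that the hospitals actually draw.

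We treat these questions together, by measuring unfairness in \emph{seats}. We prove the following.
\begin{itemize}
\item \textbf{Fairness composes up to one seat.} Suppose the hospitals rank independently and are individually fair in the multiplicative sense, for an arbitrary metric. Then one extra seat per hospital makes up for all the unfairness that Gale-Shapley introduces. This holds in every market, with any number of hospitals.
\item \textbf{A fair, stable and strategyproof mechanism.} Add the same random number $T\in\{0,\dots,s\}$ to all capacities and run Gale-Shapley once. This is exactly strategyproof, exactly stable for the drawn rankings and capacities, and preference-informed individually fair up to $1/(s+1)$. It does not need to know the metric.
\item \textbf{Matching lower bounds.} If capacities may vary by at most $s$, then stability for the drawn rankings forces error $\Omega(1/(s+1))$, with no assumption on incentives or computation. Strategyproofness also forces it, even if hospitals only have ties. In one-to-one markets exact fairness is therefore incompatible with either requirement.
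\end{itemize}
\end{abstract}

\section{Introduction}

Residency programs and school districts assign people to positions using the Gale-Shapley algorithm \cite{GS62}. Its outcome is stable, and no applicant gains by misreporting her preferences. Institutions often cannot, or may not, distinguish sharply between similar applicants, so their rankings involve randomness. It is natural to hope that if each institution ranks fairly, then the assignment is fair too.

Karni, Rothblum and Yona \cite{KRY22} showed that this hope fails. They work with a similarity metric on the applicants (``doctors'') and with \emph{preference-informed individual fairness} (PIIF) \cite{KKRY20}: a doctor may envy another doctor's lottery only to the extent that the two are dissimilar. In their example every hospital treats two identical doctors symmetrically, and both doctors want the same hospital most. One gets it with probability $1/2$, and the other never does. They contrast this with differential privacy, where composition theorems let one build on private components.

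Their remedy is to replace Gale-Shapley by algorithms that propose probability mass. These algorithms need a \emph{proto-metric}, in which all distances are 0 or 1. They are stable only with respect to the hospitals' order over clusters of identical doctors, and they come with no incentive guarantee. General metrics, incentives, and stability for the realized rankings (\emph{local stability}) were all left open.

\subsection{This Work: Fairness up to One Seat}

We show that Gale-Shapley does have a composition theorem. We allow hospitals to have several seats, as they do in the applications, and ask how many seats the unfairness is worth.

\begin{itemize}
\item \textbf{A composition theorem.} The answer is one seat per hospital, for every metric (Theorem~\ref{thm:main}). The theorem is local. To protect a doctor's chances at a set $S$ of hospitals, only the hospitals in $S$ have to be fair, and only they need the extra seat. The rest of the market may discriminate arbitrarily. With two seats the theorem holds for every stable matching algorithm.

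\item \textbf{Fairness, stability and strategyproofness together.} One random shift of all capacities turns the theorem into a mechanism (Theorem~\ref{thm:mechanism}). Fairness up to $\tau$ costs fewer than $1/\tau$ flexible seats per hospital, whatever the size of the market.

\item \textbf{The cost is optimal.} Order $1/\tau$ flexible seats are necessary for every locally stable mechanism (Theorem~\ref{thm:lower-local}) and for every strategyproof stable mechanism (Theorem~\ref{thm:lower-sp}). Both bounds hold already for two clusters of doctors.

\item \textbf{Answers in the original model.} In the one-to-one model of \cite{KRY22} with independent draws, local stability and PIIF are incompatible (Theorem~\ref{thm:small-local}). The smallest fairness error of a strategyproof stable mechanism is exactly $1/2$ (Theorem~\ref{thm:small-sp}). In particular, both algorithms of \cite{KRY22} can be manipulated.
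\end{itemize}

\subsection{Related Work}

Dwork \emph{et al.} \cite{DHPRZ12} introduced individual fairness, in a total variation version and a multiplicative version. Dwork and Ilvento \cite{DI19} showed that it can fail under composition, for instance under the OR of several fair classifiers. Devic \emph{et al.} \cite{DKSK23} study matching with random merits under a different fairness notion, which takes the outcome of Gale-Shapley as the benchmark.

For hospitals with ties, fair and stable lotteries were constructed by Kesten and \"Unver \cite{KU15} and in \cite{KRY22}, and more recently in \cite{Han24,CS25,IK26}. These works achieve exact or arbitrarily accurate fairness between tied applicants without changing capacities. They do not cover general metrics, and our lower bounds show that such guarantees cannot be combined with strategyproofness. In one-sided assignment, conflicts between strategyproofness, fairness and \emph{efficiency} are well known \cite{BM01,Nes17,BE23}. Our lower bounds assume no efficiency beyond stability.

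Lottery-based mechanisms become envy-free in large-market limits with a fixed set of object types \cite{CK10,LP16}. In finite markets, random serial dictatorship has envy ratio $\sqrt2$ \cite{Con26}, whereas the example of \cite{KRY22} shows that the ratio for Gale-Shapley is unbounded. The closest worst-case result known to us is that of Kannan \emph{et al.} \cite{KMRW15}. They compute differentially private admission cutoffs, which depend only slightly on any one applicant. Their goal is approximate truthfulness rather than fairness, and the number of seats they reserve per hospital grows like $\sqrt{|\Hs|}$ times logarithmic factors, where $\Hs$ is the set of hospitals. Small changes in capacity have also been used to accommodate couples \cite{NV18} and group fairness \cite{CMV25}.

Several of our tools have precedents. Describing stable matchings by cutoffs is standard \cite{AL16}, and describing a doctor's options through the market without her appears in \cite{GHT23}. We use a counting argument in the style of the rural hospitals theorem \cite{Rot86}, and vacancy chains \cite{BRR97}. Random supply limits the influence of a single bidder in \cite{Swi01,FILRS16}, and a shared random rounding reconciles truthfulness with envy-freeness in \cite{GH03}. The geometric noise we use is familiar from differential privacy \cite{GRS09}.

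\subsection{Defining Fairness and Stability}

We use the fairness goal of \cite{KRY22} and their ex-post notion of stability. We depart from their setting in two ways. First, capacities may vary within a window of $s$ seats. Second, for general metrics we ask that swapping two doctors changes the probability of each ranking by a bounded \emph{factor}, rather than changing the distribution by a bounded total variation distance. For proto-metrics the two conditions are the same. Section~\ref{sec:impossibility} shows that neither departure can be dropped. We make no claim about the weak ex-ante stability of \cite{KRY22}, so there is no conflict with their barriers for local-proposing algorithms.

\subsection{Positive Results: Composition for Every Metric}

\begin{theorem}[Fairness up to one seat (informal)]
Suppose the hospitals rank independently and fairly with respect to a metric $d$. Let $S$ be the $k$ favorite hospitals of doctor $i$, and let $j$ be another doctor. After one seat is added to each hospital in $S$, Gale-Shapley places $i$ in $S$ with at least $1-d(i,j)$ times the probability with which it placed $j$ in $S$ before.
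\end{theorem}

\begin{proof}[Proof sketch]
Remove both doctors, and take the most selective cutoffs at which the remaining doctors fill the hospitals. These cutoffs do not depend on where $i$ and $j$ are ranked, so fair hospitals let $i$ clear them about as often as $j$. Doctor $j$ can be matched only to a hospital whose cutoff she clears. Conversely, if $i$ clears a cutoff in $S$, then one extra seat in each hospital of $S$ guarantees her a place in $S$.
\end{proof}

\paragraph{Digest: why one shared shift.} A single doctor can start a rejection chain that changes every cutoff in the market by a large amount. So we cannot argue that her influence is small. We argue that it is \emph{dominated} by the effect of one seat. If all capacities move together, then these comparisons telescope, and the number of hospitals never enters the bound.

\subsection{Barriers for Exact Fairness}

\begin{theorem}[Optimality (informal)]
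Suppose capacities may vary by at most $s$. Every locally stable mechanism, and every strategyproof stable mechanism, has fairness error $\Omega(1/(s+1))$ in some market.
\end{theorem}

The first bound is the harder one, since the mechanism may choose the capacities and the stable matching after seeing all the rankings. We build a market in which stability forces something like a majority vote among order $s^2$ doctors. The vote decides whether a certain hospital is open to them. The mechanism can overturn only close votes, and the unfairness comes from the influence of a single voter, which is of order $1/s$.

\paragraph{Organization.} Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:composition} proves the composition theorem, and Section~\ref{sec:mechanism} derives the mechanism. Section~\ref{sec:impossibility} proves the lower bounds, and Section~\ref{sec:open} lists open questions.

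\section{Definitions and Problem Formulation}
\label{sec:defs}

There is a set $\D$ of $n\ge2$ doctors and a finite set $\Hs$ of hospitals. A \emph{metric} is a pseudometric $d:\D\times\D\to[0,1]$. A \emph{proto-metric} has values in $\{0,1\}$, and so partitions the doctors into \emph{clusters}. A \emph{capacity vector} $q$ gives each hospital a positive integer $q_h$. We write $\one_S$ for the indicator vector of $S\subseteq\Hs$, and $\one=\one_{\Hs}$.

\subsection{Preferences and Stability}

Each doctor $x$ has a strictly ordered \emph{list} of hospitals. She prefers these to being unmatched, and prefers being unmatched to the other hospitals. A \emph{top set} of $x$ is a nonempty prefix of her list. Each hospital $h$ has a random strict \emph{ranking} $r_h$ of $\D$. Unless stated otherwise, the rankings of different hospitals are independent. The \emph{one-to-one model} of \cite{KRY22} is the case of $n$ hospitals, unit capacities and complete lists.

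\begin{definition}[Stable Matching]
A matching $\mu$ for capacities $q$ assigns each doctor to a hospital on her list or leaves her unmatched, with $|\mu(h)|\le q_h$ for all $h$. Hospital $h$ is \emph{full} if $|\mu(h)|=q_h$. The matching is \emph{stable} if, whenever a doctor $x$ prefers $h$ to $\mu(x)$, hospital $h$ is full and ranks all of $\mu(h)$ above $x$. A pair $(x,h)$ that violates this condition \emph{blocks} $\mu$.
\end{definition}

We write $\GS_q$ for the outcome of doctor-proposing Gale-Shapley with capacities $q$. We use two classical facts, which hold for every fixed profile of rankings. The matching $\GS_q$ is stable \cite{GS62}. No doctor can obtain an outcome she prefers by reporting a different list \cite{DF81,Rot82,Rot85}.

An \emph{allocation} $\pi$ is a random matching.

\begin{definition}[Local Stability with Slack]
\label{def:local}
Fix base capacities $c$ and an integer $s\ge0$. A matching is \emph{$s$-stable} if it is stable for some capacities $q$ with $c\le q\le c+s\one$. An allocation is \emph{$s$-locally stable} if it can be drawn jointly with the rankings so that it is always $s$-stable for the drawn rankings. For $s=0$ we say that it is \emph{locally stable at $c$}.
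\end{definition}

The vector $q$ may depend on the lists and on the drawn rankings. For $s=0$ this is the local stability of \cite{KRY22}, with the hospitals drawing independently.

Suppose instead that each hospital only orders the clusters of a proto-metric. A matching is \emph{$s$-stable with ties} if it is $s$-stable for some way of breaking the ties. In the one-to-one model, an allocation is \emph{$\tau$-contract stable} \cite{KRY22} if it is $0$-stable with ties with probability at least $1-\tau$. It is \emph{contract stable} if this holds with $\tau=0$.

A mechanism is \emph{$\eta$-strategyproof} if no doctor can raise the probability of any of her top sets by more than $\eta$ by misreporting her list. It is \emph{strategyproof} if this holds with $\eta=0$.

\subsection{Fairness}

In \cite{KRY22}, an allocation $\pi$ is \emph{$\tau$-PIIF} if for all doctors $i,j$ there is a lottery $\nu$ within total variation distance $d(i,j)+\tau$ of $\pi(j)$, such that $\pi(i)$ stochastically dominates $\nu$ in the preferences of $i$. We prove a somewhat stronger guarantee, with two error parameters.

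\begin{definition}[$(\eps,\delta)$-PIIF]
An allocation $\pi$ is $(\eps,\delta)$-PIIF if for all doctors $i,j$ and every top set $S$ of $i$,
\[
(1-d(i,j))\Pr[\pi(j)\in S]\le e^{\eps}\Pr[\pi(i)\in S]+\delta .
\]
\end{definition}

\begin{claim}
\label{claim:piif}
Every $(0,\tau)$-PIIF allocation is $\tau$-PIIF. For proto-metrics the converse holds as well.
\end{claim}

\begin{proof}
Start from $\pi(j)$. Remove mass $d(i,j)+\tau$, or as much as there is, from the hospitals on $i$'s list, best first. Put it on being unmatched (in the one-to-one model, on $i$'s last hospital). Call the result $\nu$. A top set $S$ that excludes the receiving outcome has
\[
\nu(S)=\max\{0,\Pr[\pi(j)\in S]-d(i,j)-\tau\}\le\Pr[\pi(i)\in S].
\]
Doctor $i$ is always at least as well off as at the receiving outcome, so $\pi(i)$ dominates $\nu$. Conversely, if $d(i,j)=0$, then $\tau$-PIIF gives $\Pr[\pi(j)\in S]\le\nu(S)+\tau\le\Pr[\pi(i)\in S]+\tau$. If $d(i,j)=1$ there is nothing to prove.
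\end{proof}

\subsection{Fair Preferences}

For a ranking $\rho$, let $\rho^{i;j}$ be the ranking with $i$ and $j$ exchanged. A random ranking $r_h$ is \emph{mutual replacement individually fair} \cite{KRY22} if $D_{TV}(r_h,r_h^{i;j})\le d(i,j)$ for all $i,j$. For a proto-metric, we call it \emph{strictly individually fair} if it orders the clusters in a fixed way and orders each cluster uniformly at random, independently of the others.

\begin{definition}[Multiplicatively Fair Preferences]
\label{def:mult}
A random ranking $r_h$ is \emph{multiplicatively fair} for $d$ if for all doctors $i,j$ and every ranking $\rho$,
\[
\Pr[r_h=\rho^{i;j}]\ge(1-d(i,j))\Pr[r_h=\rho].
\]
\end{definition}

This implies mutual replacement fairness. For proto-metrics both conditions say that swaps inside a cluster preserve the distribution, so strictly individually fair rankings are multiplicatively fair. For a general metric, take scores $v$ with $|v(i)-v(j)|\le d(i,j)/2$, add independent standard Laplace noise to each, and sort. Swapping $i$ and $j$ multiplies the joint density of the noisy scores by at least $e^{-d(i,j)}\ge1-d(i,j)$, so this ranking is multiplicatively fair.

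\section{Gale-Shapley Is Fair up to One Seat}
\label{sec:composition}

In the main theorem each hospital may have its own metric, and $S$ need not be a top set.

\begin{theorem}
\label{thm:main}
Let $i\ne j$ be doctors and let $S$ be a nonempty set of hospitals on $i$'s list. Let $U$ be the smallest top set of $i$ that contains $S$. Suppose each $h\in S$ is multiplicatively fair for a metric $d_h$, and put $\gamma=\max_{h\in S}d_h(i,j)$. There is a non-decreasing function $\varphi$ from capacity vectors to $[0,1]$ such that for every $q$:
\begin{enumerate}
\item If $\pi$ is locally stable at $q$, then $(1-\gamma)\Pr[\pi(j)\in S]\le\varphi(q)$.
\item If $q'\ge q+\one_S$, then $\Pr[\GS_{q'}(i)\in U]\ge\varphi(q)$.
\item If $q'\ge q+2\cdot\one_S$ and $\pi'$ is locally stable at $q'$, then $\Pr[\pi'(i)\in U]\ge\varphi(q)$.
\end{enumerate}
In particular, $(1-\gamma)\Pr[\GS_q(j)\in S]\le\Pr[\GS_{q+\one_S}(i)\in U]$.
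\end{theorem}

\paragraph{Proof outline.} Claim~\ref{claim:least} constructs reference cutoffs from the market without $i$ and $j$. Claim~\ref{claim:necessary} shows that clearing them is necessary for admission. Claim~\ref{claim:sufficient} shows that it is sufficient once seats are added. These three claims concern fixed rankings. Claim~\ref{claim:or} is the only place where fairness is used.

\paragraph{Notation.} Let $\D'=\D\setminus\{i,j\}$. For any doctor $x\in\D$, let $\rk_h(x)$ be one plus the number of doctors of $\D'$ that $h$ ranks above $x$. Thus $\rk_h(x)\le n-1$, and on $\D'$ the ranks are exactly $1,\dots,n-2$. Let $\omega_h$ be the restriction of $r_h$ to $\D'$, and let $\omega=(\omega_h)_{h\in\Hs}$.

A \emph{cutoff vector} is an element $p\in\{0,\dots,n-1\}^{\Hs}$. Doctor $x$ \emph{clears} $p$ at $h$ if $\rk_h(x)\le p_h$. Smaller cutoffs are more selective, and everyone clears the cutoff $n-1$. A doctor in $\D'$ \emph{demands} the best hospital on her list at which she clears $p$, if there is one. We say that $p$ is \emph{$q$-saturated} if every hospital $h$ with $p_h<n-1$ is demanded by at least $q_h$ doctors of $\D'$.

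\subsection{Reference Cutoffs}

\begin{claim}
\label{claim:least}
There is a coordinatewise smallest $q$-saturated vector $p^*(q)$. It is non-decreasing in $q$, and it is determined by $q$, $\omega$ and the lists of the doctors in $\D'$.
\end{claim}

\begin{proof}
The vector with all entries $n-1$ is saturated. Let $p,p'$ be saturated, and let $p''$ be their coordinatewise minimum. Suppose $p''_h<n-1$, say $p''_h=p_h$. A doctor who demands $h$ under $p$ still clears $p''$ at $h$, and clears $p''$ at no new hospital. So she demands $h$ under $p''$, and $p''$ is saturated. The minimum of all saturated vectors is therefore saturated.

If $q\le q'$, then every $q'$-saturated vector is $q$-saturated, so $p^*(q)\le p^*(q')$. The definition of saturation involves only $q$, $\omega$ and the lists in $\D'$.
\end{proof}

\begin{claim}
\label{claim:necessary}
If $\mu$ is stable for capacities $q$ and $\mu(j)$ is a hospital, then $j$ clears $p^*(q)$ at $\mu(j)$.
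\end{claim}

\begin{proof}
Write $p=p^*(q)$. Let $Y$ be the set of hospitals $h$ such that some doctor in $\mu(h)$ does not clear $p$ at $h$. It suffices to show $\mu(j)\notin Y$.

Suppose $x\in\D'$ demands $h\in Y$. She clears $p$ at $h$, so $h$ ranks her above the member of $\mu(h)$ who does not. By stability, either $\mu(x)=h$ or $x$ prefers $\mu(x)$ to $h$. In the second case $x$ does not clear $p$ at $\mu(x)$, since she demands $h$. In both cases $\mu(x)\in Y$.

Every $h\in Y$ has $p_h<n-1$, so at least $\sum_{h\in Y}q_h$ doctors of $\D'$ demand a hospital in $Y$. All of them are matched into $Y$ by $\mu$. This leaves no seat in $Y$ for $j$.
\end{proof}

\begin{claim}
\label{claim:sufficient}
Let $\mu$ be stable for capacities $q'\ge q+g\one_S$, and suppose at most $g$ of the doctors $i,j$ are matched in $\mu$. If $i$ clears $p^*(q)$ at some $h\in S$, then $i$ likes $\mu(i)$ at least as much as $h$.
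\end{claim}

\begin{proof}
Define a cutoff vector $p^0$ as follows. If $h'$ is not full in $\mu$, let $p^0_{h'}=n-1$. Otherwise let $p^0_{h'}$ be the largest rank at $h'$ of a doctor in $\mu(h')\cap\D'$, or $0$ if there is no such doctor.

Under $p^0$, every $x\in\D'$ demands $\mu(x)$, and demands nothing if she is unmatched. Indeed, she clears $p^0$ at her own hospital. Any hospital she prefers is full of doctors ranked above her, so she does not clear $p^0$ there.

Given a cutoff vector $p$, the \emph{shortfall} of a hospital $h'$ with $p_{h'}<n-1$ is the amount by which its demand is below $q'_{h'}$, or zero if it is not below. Hospitals with $p_{h'}=n-1$ have shortfall zero. Under $p^0$ the only shortfalls are the seats held by $i$ and $j$, so the total shortfall is at most $g$.

Starting from $p^0$, repeat the following step as long as possible: choose a hospital $h'\notin S$ with positive shortfall, and increase its cutoff by one. At most one new doctor of $\D'$ clears the cutoff at $h'$. If she switches her demand to $h'$, then the shortfall of $h'$ drops by at least one, and the shortfall of at most one other hospital rises by one. No other demand changes. So the total shortfall never increases.

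Cutoffs are bounded, so the process stops at some vector $p$. Hospitals outside $S$ now have no shortfall. Hospitals in $S$ have shortfall at most $g$, and their cutoffs are unchanged. Since $q'\ge q+g\one_S$, the vector $p$ is $q$-saturated. Hence $p^*_h(q)\le p_h=p^0_h$, and $i$ clears $p^0$ at $h$.

This means that either $h$ is not full in $\mu$, or $h$ ranks $i$ above a doctor in $\mu(h)$. By stability, $i$ does not prefer $h$ to $\mu(i)$.
\end{proof}

\subsection{Fair Hospitals Treat the Reference Cutoffs Fairly}

For $x\in\{i,j\}$, let $\mathcal{E}_x(q)$ be the event that $x$ clears $p^*(q)$ at some hospital of $S$.

\begin{claim}
\label{claim:or}
$\Pr[\mathcal{E}_i(q)]\ge(1-\gamma)\Pr[\mathcal{E}_j(q)]$.
\end{claim}

\begin{proof}
Condition on $\omega$. This fixes $p^*(q)$, and the rankings remain independent. For $h\in S$, let $u_h$ and $v_h$ be the conditional probabilities that $i$ and $j$, respectively, clear $p^*(q)$ at $h$. Swapping $i$ and $j$ preserves $\omega_h$ and exchanges $\rk_h(i)$ with $\rk_h(j)$. Summing Definition~\ref{def:mult} over the rankings that restrict to $\omega_h$ and in which $j$ clears the cutoff gives $u_h\ge(1-\gamma)v_h$. Therefore
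\[
1-\prod_{h\in S}(1-u_h)\ \ge\ 1-\prod_{h\in S}\bigl(1-(1-\gamma)v_h\bigr)\ \ge\ (1-\gamma)\Bigl(1-\prod_{h\in S}(1-v_h)\Bigr).
\]
To see the second inequality, run independent trials with success probabilities $v_h$, and keep each success independently with probability $1-\gamma$. If there is a success, then the first one is kept with probability $1-\gamma$. Averaging over $\omega$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi(q)=\Pr[\mathcal{E}_i(q)]$. It is non-decreasing by Claim~\ref{claim:least}. By Claim~\ref{claim:necessary}, $\pi(j)\in S$ implies $\mathcal{E}_j(q)$, so Claim~\ref{claim:or} gives item 1. Item 3 is Claim~\ref{claim:sufficient} with $g=2$.

For item 2, fix rankings for which $\mathcal{E}_i(q)$ holds, and suppose $\GS_{q'}(i)\notin U$. Let $\mu$ be the outcome of $\GS_{q'}$ when $i$ cuts her list down to $U$. She is unmatched in $\mu$, since otherwise this would be a profitable misreport. The vector $p^*(q)$ does not depend on her list. So Claim~\ref{claim:sufficient} applies to the modified market with $g=1$, and shows that she is matched in $\mu$. This is a contradiction.
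\end{proof}

\subsection{Total Variation and Correlated Rankings}

Independence and multiplicative fairness entered only through Claim~\ref{claim:or}. Other assumptions give additive versions of the theorem.

\begin{proposition}
\label{prop:tv}
Theorem~\ref{thm:main} holds with item 1 replaced by $\Pr[\pi(j)\in S]-\Lambda\le\varphi(q)$ under either of the following assumptions.
\begin{enumerate}
\item The rankings are independent, each $h\in S$ is mutual replacement fair for $d_h$, and $\Lambda=\sum_{h\in S}d_h(i,j)$.
\item The rankings are arbitrarily correlated, and swapping $i$ and $j$ in all of them at once changes their joint distribution by at most $\Lambda$ in total variation.
\end{enumerate}
\end{proposition}

\begin{proof}
We must show $\Pr[\mathcal{E}_j(q)]-\Pr[\mathcal{E}_i(q)]\le\Lambda$. In the first case, conditioned on $\omega$, this difference is at most $\sum_{h\in S}|u_h-v_h|$. The term $|u_h-v_h|$ is at most the total variation distance between $r_h$ and $r_h^{i;j}$ given $\omega_h$. The swap preserves $\omega_h$, so this distance averages to $D_{TV}(r_h,r_h^{i;j})\le d_h(i,j)$. In the second case, the swap preserves $p^*(q)$ and maps $\mathcal{E}_j(q)$ onto $\mathcal{E}_i(q)$.
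\end{proof}

The second case covers \emph{single tie-breaking}, where all hospitals break ties by one common random order. There $\Lambda=0$ for doctors in the same cluster.

\section{A Fair, Stable and Strategyproof Mechanism}
\label{sec:mechanism}

For $\eps\ge0$ and an integer $s\ge0$, define
\[
\beta(\eps,s)=\frac{1}{1+e^{\eps}+e^{2\eps}+\dots+e^{s\eps}},\qquad\text{so that}\qquad\beta(0,s)=\frac1{s+1}.
\]

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Shifted Gale-Shapley}, with base capacities $c$ and parameters $s,\eps$.
\begin{enumerate}
\item Draw $T\in\{0,\dots,s\}$, with $\Pr[T=t]$ proportional to $e^{-\eps t}$.
\item Collect the doctors' lists and the hospitals' drawn rankings.
\item Return $\GS_{c+T\one}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:mechanism}
Shifted Gale-Shapley is strategyproof and $s$-locally stable. Its output is $(\eps,\beta(\eps,s))$-PIIF for every metric for which the hospitals are multiplicatively fair. In particular, for $\eps=0$ the output is $\frac{1}{s+1}$-PIIF.
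\end{theorem}

\begin{proof}
For each value of $T$ and of the rankings, the mechanism is Gale-Shapley with fixed capacities. This gives strategyproofness and stability.

Fix doctors $i\ne j$ and a top set $S$ of $i$. Let
\[
a_t=(1-d(i,j))\Pr[\GS_{c+t\one}(j)\in S],\qquad b_t=\Pr[\GS_{c+t\one}(i)\in S],\qquad w_t=\Pr[T=t].
\]
Theorem~\ref{thm:main} gives $a_t\le b_{t+1}$. Also $w_t=e^{\eps}w_{t+1}$ for $t<s$, and $w_s=\beta(\eps,s)$. Hence
\[
\sum_{t=0}^{s}w_ta_t\ \le\ e^{\eps}\sum_{t=0}^{s-1}w_{t+1}b_{t+1}+w_s\ \le\ e^{\eps}\sum_{t=0}^{s}w_tb_t+\beta(\eps,s).
\]
The last assertion follows from Claim~\ref{claim:piif}.
\end{proof}

\begin{remark}[Hard capacities]
If hospital $h$ has a hard limit of $k_h>s$ seats, take $c_h=k_h-s$. No limit is then exceeded. A doctor can prefer $h$ to her match only if $h$ ranks all its doctors above her and has at most $s$ empty seats.
\end{remark}

\begin{remark}[Partial participation]
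Suppose only a set $F$ of hospitals is fair and flexible, and we return $\GS_{c+T\one_F}$. The same proof gives
\[
(1-d(i,j))\Pr[\pi(j)\in S]\le e^{\eps}\Pr[\pi(i)\in U]+\beta(\eps,s)
\]
for every nonempty $S\subseteq F$ on $i$'s list. In particular, one hospital acting alone can obtain this guarantee for its own admissions.
\end{remark}

The theorem also limits how often the \emph{unmodified} algorithm can be unfair. Write $[y]_+=\max\{y,0\}$.

\begin{corollary}
\label{cor:budget}
Suppose the hospitals are multiplicatively fair for $d$. For all doctors $i,j$ and every top set $S$ of $i$,
\[
\sum_{t=0}^{\infty}\Bigl[(1-d(i,j))\Pr[\GS_{c+t\one}(j)\in S]-\Pr[\GS_{c+t\one}(i)\in S]\Bigr]_+\le1 .
\]
If each $\GS_{c+t\one}$ is replaced by any allocation that is locally stable at $c+t\one$, then the sum is at most $2$.
\end{corollary}

\begin{proof}
Let $\varphi_t=\varphi(c+t\one)$, and let $\varphi_{-1}=\varphi_{-2}=0$. By Theorem~\ref{thm:main}, term $t$ is at most $\varphi_t-\varphi_{t-1}$ in the first case, and at most $\varphi_t-\varphi_{t-2}$ in the second. Both sums telescope.
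\end{proof}

The example of \cite{KRY22} has a single term equal to $1/2$. It uses half of the total unfairness that Gale-Shapley can show toward one doctor, for one comparison, over all capacity levels together.

\section{Impossibility Results}
\label{sec:impossibility}

We show that the error in Theorem~\ref{thm:mechanism} is optimal up to a constant factor, even if one gives up strategyproofness or gives up stability for the drawn rankings. We then show that total variation fairness cannot replace Definition~\ref{def:mult}. In the first two subsections the metric is a proto-metric.

\subsection{Impossibility Result for Local Stability}

We begin with the one-to-one model. The lists in the next proof are adapted from an example of Bogomolnaia and Moulin \cite{BM01}.

\begin{theorem}
\label{thm:small-local}
There is a one-to-one market with independent, strictly individually fair rankings in which no locally stable allocation is $\tau$-PIIF for any $\tau<1/12$.
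\end{theorem}

\begin{proof}
The clusters are $\{x_1,x_2,x_3\}$ and $\{z\}$, and every hospital ranks $z$ last. The list of $z$ is arbitrary, and the other lists are
\[
x_1:\ A\succ B\succ C\succ C',\qquad x_2:\ B\succ A\succ C\succ C',\qquad x_3:\ A\succ C\succ C'\succ B .
\]
Let $S=\{A,B\}$. In a stable matching $z$ is not in $S$, since $x_1$ or $x_2$ would block. Also $x_3$ is not at $B$, since she would block with the hospital of $z$.

Suppose $A$ ranks $x_3$ above $x_1$, and $B$ ranks $x_2$ above $x_1$. This has probability $1/4$. Then $x_1$ is not in $S$, since $x_3$ would block at $A$ and $x_2$ would block at $B$. So $\Pr[\pi(x_1)\in S]\le3/4$.

Suppose $x_2$ is not in $S$. Then $x_1$ is at $B$ and $x_3$ is at $A$. Stability requires that $A$ ranks $x_3$ first, and that $B$ ranks $x_1$ above $x_2$. This has probability $1/6$. So $\Pr[\pi(x_2)\in S]\ge5/6$. Since $S$ is a top set of $x_1$, the theorem follows.
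\end{proof}

\paragraph{Extending to general slack.} Slack lets the mechanism favor whichever doctor would be envious, after it has seen the rankings. We overcome this by making many doctors envious for the same reason.

\begin{theorem}
\label{thm:lower-local}
There is a constant $\kappa_0>0$ with the following property. For every $s\ge0$ there is a market with four hospitals, two clusters and independent, strictly individually fair rankings, in which no $s$-locally stable allocation is $\tau$-PIIF for any $\tau<\kappa_0/(s+1)$.
\end{theorem}

\paragraph{The market.} Let $N$ be a multiple of $4$, and let $M>2s$ be even. We choose both below. The hospitals are $A_1,A_2,B,C$, and there are five groups of doctors.
\[
\begin{array}{lll}
\text{group}&\text{size}&\text{list}\\ \hline
P_a&N&A_1\succ A_2\succ B\succ C\\
P_b&N&A_2\succ A_1\succ B\succ C\\
E_1&M&A_1\succ C\\
E_2&M&A_2\\
K&2N+s&C\succ B
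\end{array}
\]
The clusters are $K$ and $X=P\cup E_1\cup E_2$, where $P=P_a\cup P_b$. Hospital $B$ ranks $K$ above $X$, and the other hospitals rank $X$ above $K$. Each hospital orders each cluster by independent uniform scores in $[0,1]$, highest first. The base capacities are
\[
c_{A_1}=c_{A_2}=M/2,\qquad c_B=2N,\qquad c_C=M/2+5N/4+s .
\]
The set $S=\{A_1,A_2,B\}$ is a top set of every doctor in $P$.

\paragraph{Proof outline.} Claim~\ref{claim:upstream} shows that the outcomes of $P$ at $A_1$ and $A_2$ are decided by fair coins. Claim~\ref{claim:vote} shows that the number of these doctors at $A_2$ then decides whether $B$ is open to the rest of them, unless that number is close to its mean. This number is correlated differently with the luck of $P_a$ and of $P_b$, which causes the envy. Claim~\ref{claim:fluct} bounds what the mechanism can gain when the number is close to its mean.

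\paragraph{Notation.} A doctor in $P$ is \emph{lucky} at $A_r$ if her score there exceeds $1/2$. She is \emph{stranded} if she is lucky at neither $A_1$ nor $A_2$. Define
\begin{align*}
W&=\#\{x\in P_a\text{ lucky at $A_2$ but not at $A_1$}\}+\#\{x\in P_b\text{ lucky at $A_2$}\},\\
\Delta&=\#\{\text{stranded doctors in }P_b\}-\#\{\text{stranded doctors in }P_a\}.
\end{align*}
Let $G$ be the event that for $r=1,2$, in the ranking of $A_r$, every lucky doctor of $P$ is below at most $M/2-2N$ members of $E_r$, and every other doctor of $P$ is below at least $M/2+s$ members of $E_r$. For fixed $N$ and $s$, the law of large numbers gives $\Pr[G]\to1$ as $M\to\infty$.

In the next two claims, assume that $G$ holds and that $\mu$ is stable for capacities $q$ with $c\le q\le c+s\one$.

\begin{claim}
\label{claim:upstream}
Each doctor in $P$ who is not stranded is matched to her favorite among the hospitals $A_1,A_2$ at which she is lucky. No stranded doctor is matched to $A_1$ or $A_2$. In particular, exactly $W$ doctors of $P$ are at $A_2$.
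\end{claim}

\begin{proof}
Only doctors in $P\cup E_r$ list $A_r$. Fewer than $M/2$ of them are ranked above a doctor who is lucky at $A_r$, so such a doctor cannot prefer $A_r$ to her match. If an unlucky doctor were at $A_r$, then all members of $E_r$ above her would be there too, as $A_r$ is their first choice. This would exceed the capacity.
\end{proof}

\begin{claim}
\label{claim:vote}
If $W>3N/4$, then every stranded doctor is at $B$. If $W<3N/4-3s$, then no stranded doctor is at $B$.
\end{claim}

\begin{proof}
Call a doctor an \emph{entrant} if she is in $P\cup E_1\cup K$ and is not matched to $A_1$ or $A_2$. Every doctor at $B$ or $C$ is an entrant. Hospital $A_1$ is full, because it is the first choice of $M>q_{A_1}$ doctors. So there are $4N+M+s-q_{A_1}-W$ entrants. The number of entrants minus $q_B+q_C$ is therefore
\begin{equation}
\label{eq:excess}
3N/4-W-\theta,\qquad\text{where }\theta=\sum_{h\in\{A_1,B,C\}}(q_h-c_h)\in[0,3s].
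\end{equation}

Suppose some stranded doctor is not at $B$. She prefers $B$ to her match, so $B$ is full. It holds at most $2N-1<q_B$ stranded doctors, so it holds a doctor of $K$. That doctor prefers $C$, so $C$ is full too. Hence \eqref{eq:excess} is non-negative, and $W\le3N/4$.

Suppose some stranded doctor is at $B$. Then no doctor of $K$ is unmatched, since she would block with $B$. At most $q_B-1<|K|$ of them are at $B$, so one of them is at $C$. Then no entrant from $X$ is unmatched, since she would block with $C$. Thus all entrants are at $B$ or $C$. Hence \eqref{eq:excess} is non-positive, and $W\ge3N/4-3s$.
\end{proof}

Number the doctors of $P$ from the bottom of $B$'s ranking upward. Let $\sigma_k=1$ if the $k$-th doctor is in $P_b$, and $\sigma_k=-1$ otherwise. Let $I_k$ indicate that she is stranded. Define
\[
Q=\max_{0\le L\le2N}\Bigl|\sum_{k\le L}\sigma_kI_k\Bigr| .
\]
Note that $|\Delta|\le Q$.

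\begin{claim}
\label{claim:fluct}
$\E[Q^2]\le4N$.
\end{claim}

\begin{proof}
Write $\sigma_kI_k=\sigma_k(I_k-\frac14)+\frac14\sigma_k$. Given $B$'s ranking, the $I_k$ are independent with mean $\frac14$ and variance $\frac3{16}$. By Doob's inequality, the largest absolute partial sum of the first terms has second moment at most $4\cdot2N\cdot\frac{3}{16}=\frac32N$.

The sequence $\sigma$ is a uniform arrangement of $N$ plus signs and $N$ minus signs. By the reflection principle, its partial sums reach an integer level $1\le\ell\le N$ with probability
\[
\binom{2N}{N+\ell}\Big/\binom{2N}{N}=\prod_{k=1}^{\ell}\Bigl(1-\frac{2k-1}{N+k}\Bigr)\le e^{-\ell^2/(2N)} .
\]
So its largest absolute partial sum has second moment at most $\int_0^\infty4y\,e^{-y^2/(2N)}\,dy=4N$. The triangle inequality in $L_2$ gives $\sqrt{\E[Q^2]}\le\sqrt{3N/2}+\frac14\sqrt{4N}\le2\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-local}]
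Let $\pi$ be $s$-locally stable. Let $\Gamma$ be the number of doctors of $P_a$ matched in $S$ minus the number of doctors of $P_b$ matched in $S$. Let $J$ be the event $3N/4-3s\le W\le3N/4$.

Assume $G$ holds. The doctors of $P$ outside $S$ are exactly the stranded doctors not at $B$. By stability, $B$ ranks them below all the stranded doctors it admits. So $\Gamma=\sum_{k\le L}\sigma_kI_k$ for some $L$, and $|\Gamma|\le Q$. By Claim~\ref{claim:vote}, $\Gamma=0$ if $W>3N/4$, and $\Gamma=\Delta$ if $W<3N/4-3s$. Therefore, on $G$,
\[
\Gamma\ \ge\ \Delta\cdot\one[W\le3N/4]-2Q\cdot\one[J].
\]
Outside $G$, the left side is at least $-N$ and the right side is at most $N$. By Cauchy-Schwarz and Claim~\ref{claim:fluct},
\begin{equation}
\label{eq:gap}
\E[\Gamma]\ \ge\ \E\bigl[\Delta\cdot\one[W\le3N/4]\bigr]-4\sqrt{N\Pr[J]}-2N(1-\Pr[G]).
\end{equation}

Pair each doctor of $P_a$ with a doctor of $P_b$. Then $(\Delta,W-3N/4)$ is a sum of $N$ independent, identically distributed vectors with mean zero, whose distribution does not depend on $M$ or $s$. Each doctor is stranded with probability $\frac14$. She is counted in $W$ with probability $\frac14$ if she is in $P_a$, and $\frac12$ if she is in $P_b$. A stranded doctor is never counted in $W$. Hence
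\[
\operatorname{Var}(W)=\Bigl(\frac3{16}+\frac14\Bigr)N=\frac{7N}{16},\qquad
\operatorname{Cov}(\Delta,W)=\Bigl(-\frac18+\frac1{16}\Bigr)N=-\frac{N}{16}.
\]
By the central limit theorem, $(\Delta,W-3N/4)/\sqrt N$ converges to a centered Gaussian pair $(\xi,\zeta)$ with $\operatorname{Var}(\zeta)=7/16$ and $\E[\xi\mid\zeta]=-\zeta/7$. The second moments of $\Delta/\sqrt N$ are bounded, so
\[
\frac{1}{\sqrt N}\,\E\bigl[\Delta\cdot\one[W\le3N/4]\bigr]\ \longrightarrow\ \E\bigl[\xi\cdot\one[\zeta\le0]\bigr]=\frac{1}{4\sqrt{14\pi}}=:\kappa .
\]

Fix $\lambda>0$ with $\Pr[-\lambda\le\zeta\le0]<(\kappa/16)^2$. There is an absolute constant $N_0$ such that for all $N\ge N_0$, the first term of \eqref{eq:gap} is at least $\frac34\kappa\sqrt N$, and
\[
\Pr\bigl[-\lambda\sqrt N\le W-3N/4\le0\bigr]\le(\kappa/16)^2 .
\]
Let $N$ be the smallest multiple of $4$ that is at least $\max\{N_0,(3s/\lambda)^2\}$. Then $N=O((s+1)^2)$, and $4\sqrt{N\Pr[J]}\le\frac14\kappa\sqrt N$. Finally choose $M$ so large that $2N(1-\Pr[G])\le\frac14\kappa\sqrt N$.

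Now $\E[\Gamma]\ge\frac14\kappa\sqrt N$. By averaging, there are $a\in P_a$ and $b\in P_b$ with
\[
\Pr[\pi(a)\in S]-\Pr[\pi(b)\in S]\ \ge\ \frac{\kappa}{4\sqrt N}=\Omega\Bigl(\frac1{s+1}\Bigr).
\]
These doctors are in the same cluster, and $S$ is a top set of $b$.
\end{proof}

\subsection{Impossibility Result for Strategyproof Mechanisms}

We now require only stability with ties. Under this requirement fairness is achievable with no slack \cite{KU15,KRY22}. Strategyproofness brings the error back. The market below is a many-seat version of the example in \cite{KRY22}.

\begin{theorem}
\label{thm:lower-sp}
For every $s\ge0$ there are two hospitals, with base capacities and with orders over two clusters of doctors, for which the following holds. Suppose an $\eta$-strategyproof mechanism, for every profile of lists, outputs an $(\eps,\delta)$-PIIF allocation whose matchings are $s$-stable with ties. Then
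\[
\delta+\eta\ \ge\ \tfrac12\,\beta(\eps,4s).
\]
For $\eps=0$ this says $\delta+\eta\ge1/(8s+2)$.
\end{theorem}

\begin{proof}
Let $m=4s+2$. The clusters are $X=\{x_1,\dots,x_m\}$ and $K$, with $|K|=3s+1$. Hospital $A$ has base capacity $2s+1$ and ranks $K$ above $X$. Hospital $C$ has base capacity $3s+1$ and ranks $X$ above $K$. The doctors of $K$ always report $C\succ A$.

For $0\le\ell<m$, let $R_\ell$ be the profile in which $x_1,\dots,x_\ell$ report $A\succ C$, and the other doctors of $X$ list only $A$. Let $y_\ell$ be the probability that $x_{\ell+1}$ is matched to $A$ under $R_\ell$.

Under $R_0$ only $K$ lists $C$, so all of $K$ is matched to $C$. Then $A$ admits at least $2s+1=m/2$ doctors of $X$. We may number the doctors so that $y_0\ge1/2$.

Under $R_{m-1}$, suppose $x_m$ is at $A$. Then no doctor of $K$ is unmatched, since she would block with $A$. At most $3s$ of them are at $A$, so one is at $C$. Then none of $x_1,\dots,x_{m-1}$ is unmatched, since she would block with $C$. So all $7s+3$ doctors are matched. But there are at most $7s+2$ seats. Hence $y_{m-1}=0$.

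Let $1\le\ell<m$. Under $R_\ell$, doctor $x_\ell$ can produce $R_{\ell-1}$ by misreporting, and $\{A\}$ is a top set of hers. So under $R_\ell$ she gets $A$ with probability at least $y_{\ell-1}-\eta$. Fairness toward $x_{\ell+1}$, for the top set $\{A\}$, gives $y_{\ell-1}\le e^{\eps}y_\ell+\delta+\eta$. Chaining these $m-1=4s+1$ inequalities gives
\[
\tfrac12\le y_0\le(\delta+\eta)\bigl(1+e^{\eps}+\dots+e^{4s\eps}\bigr).\qedhere
\]
\end{proof}

Theorems~\ref{thm:mechanism} and~\ref{thm:lower-sp} together determine the slack that a strategyproof mechanism needs for $(\eps,\delta)$-PIIF. For $0<\eps,\delta\le1$ it satisfies $s+1=\Theta(\eps^{-1}\log(1+\eps/\delta))$. In the one-to-one model we obtain the exact constant.

\begin{theorem}
\label{thm:small-sp}
Consider the one-to-one model, where hospitals order the clusters of a proto-metric. Every $\eta$-strategyproof mechanism whose outputs are $\delta$-PIIF and $\tau$-contract stable has $\delta+\eta\ge(1-3\tau)/2$. Gale-Shapley with single tie-breaking is strategyproof, contract stable and $\frac12$-PIIF.
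\end{theorem}

\begin{proof}
The clusters are $X=\{x_1,x_2\}$, $\{k\}$ and $\{z\}$. Hospital $A$ has the order $k\succ X\succ z$. Hospitals $B,B',C$ have the order $X\succ k\succ z$. Doctor $k$ reports $C\succ A\succ B\succ B'$, and $z$ reports any fixed list.

Suppose $x_1$ and $x_2$ both report $A\succ B\succ B'\succ C$, and consider a matching that is stable with ties. Neither is at $C$, since she would block with $B$ or $B'$. So $k$ is at $C$, since otherwise she would block there. Then $A$ holds $x_1$ or $x_2$, rather than $z$. Hence one of them, say $x_1$, gets $A$ with probability at least $(1-\tau)/2$.

Now let $x_1$ report $A\succ C\succ B\succ B'$. Suppose $x_2$ is at $A$ in a matching that is stable with ties. Then $k$ is at $C$, since otherwise she would block with $A$. But then $x_1$ blocks with $C$. So $x_2$ gets $A$ with probability at most $\tau$, while $x_1$ gets it with probability at least $(1-\tau)/2-\eta$. This proves the lower bound.

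Gale-Shapley with single tie-breaking is strategyproof and stable with ties. Let $i$ and $j$ be in the same cluster. With probability $1/2$, every hospital ranks $i$ above $j$. In that case stability implies that $i$ does not prefer $j$'s hospital to her own. So $\Pr[\pi(j)\in S]\le\Pr[\pi(i)\in S]+1/2$ for every top set $S$ of $i$.
\end{proof}

Both algorithms of \cite{KRY22} are $2\tau$-PIIF and $\tau$-contract stable. Under each of them, some doctor can therefore raise the probability of her first choice by at least $(1-7\tau)/2$.

\subsection{Impossibility Result for Total Variation Fairness}

The sum over hospitals in Proposition~\ref{prop:tv} cannot be avoided, whatever the slack. This is the failure of OR-composition from \cite{DI19}.

\begin{proposition}
For all $s\ge0$, $m\ge1$ and $\gamma\in(0,1)$, there is a market with $m$ mutual replacement fair hospitals and two doctors $i,j$ at distance $\gamma$ who list all of them, such that every $s$-locally stable allocation leaves $i$ unmatched and matches $j$ with probability at least $1-(1-\gamma)^m$.
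\end{proposition}

\begin{proof}
Each hospital has base capacity $1$, and $s+1$ further doctors who list only that hospital. All distances between distinct doctors are $1$, except $d(i,j)=\gamma$. Each hospital orders the further doctors in a fixed way. With probability $\gamma$ it ranks $j$ first and $i$ last. Otherwise it puts $i$ and $j$ in the last two places, in random order. Swapping $i$ and $j$ changes this distribution by exactly $\gamma$ in total variation.

If $i$ were matched to a hospital, one of its $s+1$ further doctors would block. Doctor $j$ is matched whenever some hospital ranks her first.
\end{proof}

\section{Open Questions}
\label{sec:open}

Our upper and lower bounds agree only up to constants. For strategyproof mechanisms the best additive error lies between $1/(8s+2)$ and $1/(s+1)$, and we know its exact value only in the one-to-one model.

Theorems~\ref{thm:small-local} and~\ref{thm:lower-local} take the hospitals' draws to be independent and outside the designer's control. They do not address a designer who may choose how the draws are correlated. It would be interesting to know how much slack such a designer needs when hospitals have many seats.

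Finally, the proof of Theorem~\ref{thm:main} uses that each doctor takes one seat and that each hospital chooses by a single ranking. We do not know whether fairness composes up to a constant number of seats for couples, or for hospitals with general substitutable preferences.

\end{document}
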